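\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newcommand\R{\mathbb R}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand\gap{\operatorname{gap}}
\newcommand\dec{\operatorname{dec}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Certifying exact optimizers of conic programs\\ with arbitrary constraints and a random objective}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An interior-point method approximates the optimizer of a conic program, but ranks, tight constraints and the clusters of sum-of-norms clustering are properties of the exact optimizer. Reading them off can require exponentially many digits. We prove that a small random perturbation of the objective alone makes these digits cheap. For any bounded semidefinite, second-order cone or hyperbolic feasible region, however degenerate, a predictor-corrector method reaches accuracy $\epsilon$ with high probability in a number of Newton steps that is polynomial in the dimensions and linear in $\log\log(1/\epsilon)$. The constraint coefficients enter the bound only through the logarithm of the ratio of an outer to an inner radius. For rational data, a termination test then certifies the exact rank and tight constraints of the optimizer after polynomially many arithmetic operations. The main step is to show that, for most objectives, the entire central path is comparable to one line segment.
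\end{abstract}

\textbf{keywords:} Semidefinite programming, second-order cone programming, finite termination, central path, smoothed analysis, sum-of-norms clustering

\section{Introduction}
\label{sec:intro}
Convex optimization is often used to obtain a discrete answer. Sum-of-norms clustering \cite{hocking} is an example. Given points $a_1,\ldots,a_n\in\R^d$ with weights $r_i>0$, and weights $w_{ij}>0$ on the edge set $\mathcal E$ of a graph, one solves
\begin{equation}
\min_{x_1,\ldots,x_n\in\R^d}\ \frac12\sum_{i=1}^n r_i\norm{x_i-a_i}^2+\sum_{ij\in\mathcal E}w_{ij}\norm{x_i-x_j}
\label{eq:son}
\end{equation}
and groups $i$ with $j$ when $x_i^*=x_j^*$. For $w_{ij}=\lambda r_ir_j$, Jiang and Vavasis \cite{JV} gave a test that certifies these equalities from an approximate solution. They proved that a path following method eventually passes the test, unless $\lambda$ takes one of finitely many values. They left the number of iterations open, because their proof rests on estimates of Luo, Sturm and Zhang \cite{Luo} whose constants are unspecified.

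Up to an additive constant, \eqref{eq:son} is the conic program
\begin{equation}
\begin{aligned}
\min_{x,s,t}\quad&\sum_i r_is_i-\sum_i (r_ia_i)^Tx_i+\sum_{ij\in\mathcal E}w_{ij}t_{ij}\\
\text{s.t.}\quad&2s_i\ge\norm{x_i}^2,\qquad t_{ij}\ge\norm{x_i-x_j}.
\end{aligned}
\label{eq:socp}
\end{equation}
All data and weights sit in the objective. The constraints are fixed and typically degenerate at the optimizer, and perturbing them would destroy the clusters. This suggests a general question. If the constraints of a conic program are arbitrary, how quickly can a typical objective be optimized exactly?

We answer this question for the problem
\begin{equation}
\min\{c^Tx:\ x\in\overline\Omega\},\qquad B(0,1)\subseteq\overline\Omega\subseteq B(0,R)\subset\R^N,
\label{eq:P}
\end{equation}
where the open convex set $\Omega$ has a $\nu$-self-concordant barrier $-\log p$ with $p$ a polynomial of degree at most $\nu$. This covers linear, second-order cone, semidefinite and hyperbolic programs \cite{guler}. Let the coordinates of $c\in[-1,1]^N$ be independent, with densities at most $\phi$. We show that with probability at least $1-\delta$, for all $\epsilon$ at once, accuracy $\epsilon$ is reached in
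\begin{equation}
O\left(N\nu^{5/2}\Big(N\nu+N^3\log\nu+\log\frac{R\phi}{\delta}\Big)+N\nu\log\log\frac1\epsilon\right)
\label{eq:bound}
\end{equation}
Newton steps. The coefficients of $p$ are arbitrary real numbers, and no measure of nondegeneracy or of strict complementarity appears. In coordinates where the analytic center is the origin and the barrier Hessian there is the identity, one may take $R=3\nu$. The bound is then independent of the coefficients altogether.

The double logarithm is what makes exact answers affordable. Consider the constraints $x_0\ge1/2$, $x_{k+1}\ge x_k^2$ and $0\le x_k\le1$ on $x_0,\ldots,x_m$. For every positive $c$ the optimizer has $x_m=2^{-2^m}$. So a small perturbation of $c$ does not improve the margin by which $x_m\ge0$ is slack, and the classical bound $O(\sqrt\nu\log(1/\epsilon))$ allows exponentially many steps before that margin is resolved. The bound \eqref{eq:bound} remains polynomial at such accuracies.

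Section \ref{sec:related} reviews earlier work and Section \ref{sec:prelim} collects basic inequalities. The algorithm and the termination test appear in Section \ref{sec:test}. In Section \ref{sec:random} we prove that, for a random objective, the central path is comparable to the segment from the origin to the optimizer. In Section \ref{sec:path} we deduce that the path is very nearly affine away from a few values of its parameter. The main theorem and its consequences for semidefinite programming and clustering are in Section \ref{sec:guarantee}.

\section{Related work}
\label{sec:related}
For linear programming, Ye \cite{Ye} showed how an interior-point method can terminate exactly. Vavasis and Ye \cite{VY} decomposed the central path into a few short curved parts separated by long straight ones. Monteiro and Tsuchiya \cite{MT} used this structure to bound the iterations of a predictor-corrector method in terms of $\log\log(1/\epsilon)$ and a condition number of the constraint matrix. Allamigeon et al.\ \cite{ADLNV} showed that a part of the path can be traversed quickly whenever one line segment follows it within a very wide neighborhood. Sections \ref{sec:path} and \ref{sec:guarantee} carry that idea over to our barriers. In the worst case, exponentially many segments are needed \cite{ABGJ}.

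For semidefinite programming, Luo et al.\ \cite{Luo} proved superlinear convergence under strict complementarity. We borrow their device of centering more accurately as the steps lengthen. Nesterov and Tun\c{c}el \cite{NT} treat hyperbolic programs under assumptions that include a sharp optimum. Mohammad-Nezhad, Sampourmahani and Terlaky \cite{MST} obtain superlinear convergence from the ramification of weighted central paths. These results are local, and the onset of fast convergence depends on the instance.

Exact algorithms for semidefinite programming, such as that of Porkolab and Khachiyan \cite{PK}, take exponentially many arithmetic operations. The closest in its assumptions is due to Henrion, Naldi and Safey El Din \cite{HNS}. It allows a degenerate feasible set and a generic objective, and it is polynomial when the number of variables or the matrix order is fixed. Combining Newton's method with root separation to decide signs is a standard technique in the arithmetic model \cite{ABKM}.

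Smoothed and average-case analyses of termination and of condition numbers \cite{ST,DST,AB} randomize the constraints. Our model, in which only the objective is random, is taken from work of Beier and V\"ocking \cite{BV} on discrete optimization. Bolte, Daniilidis and Lewis \cite{BDL} proved that a generic objective on a fixed compact semialgebraic convex set has a well-behaved optimizer. Their theorem is qualitative. The example in Section \ref{sec:intro} shows that a quantitative version cannot come from a bound on the strict complementarity margin.

\section{Barrier and polynomial inequalities}
\label{sec:prelim}
Throughout, $\Omega$, $p$ and $R$ are as in \eqref{eq:P}, $\nu\ge2$ is an integer, and $c\in[-1,1]^N$. Constants in $O(\cdot)$ are absolute. A factor $e^{O(A)}$ in an equality may be large or small.

Let $F=-\log p$ and $H=\nabla^2F$. The polynomial $p$ is positive on $\Omega$ and vanishes on its boundary, so
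\begin{equation}
\Omega=\{x:\ p(tx)>0\text{ for all }t\in[0,1]\}.
\label{eq:Omega}
\end{equation}
Write $\norm v_x=(v^TH(x)v)^{1/2}$, with dual norm $\norm\cdot_x^*$. The central point $x(\mu)$ minimizes $\Phi_\mu(x)=c^Tx/\mu+F(x)$, and the Newton decrement is $\dec(x,\mu)=\norm{\nabla\Phi_\mu(x)}_x^*$. The central path is bounded and semialgebraic, so it converges as $\mu\to0$. Its limit is an optimizer, denoted $x^*$. Put $\gap(y)=c^T(y-x^*)$.

We use the following standard facts, in which $x\in\Omega$; see \cite[Chapter 4]{Nesterov} and \cite[Chapter 2]{Renegar}.
\begin{enumerate}
\item[(S1)] If $r=\norm v_x<1$, then $x+v\in\Omega$, the norms at $x$ and $x+v$ agree within a factor $1/(1-r)$, and $\norm{\nabla F(x+v)-\nabla F(x)-H(x)v}_x^*\le r^2/(1-r)$.
\item[(S2)] We have $\norm{\nabla F(x)}_x^*\le\sqrt\nu$, and $\nabla F(x)^T(y-x)\le\nu$ for $y\in\overline\Omega$. In particular $\gap(x(\mu))\le\nu\mu$.
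\item[(S3)] If $y\in\Omega$ and $r=\norm{y-x}_x$, then $(\nabla F(y)-\nabla F(x))^T(y-x)\ge r^2/(1+r)$ and $F(y)-F(x)-\nabla F(x)^T(y-x)\ge r-\log(1+r)$.
\item[(S4)] If one of $\dec(x,\mu)$ and $\norm{x-x(\mu)}_{x(\mu)}$ is at most $1/4$, the other is at most twice as large. If $\dec(x,\mu)\le1/4$, a Newton step reduces it to at most $2\dec(x,\mu)^2$.
\item[(S5)] The short-step method halves $\mu$ in $O(\sqrt\nu)$ Newton steps while keeping $\dec\le1/4$. Started from the origin, it reaches $\mu=1/2$ in $O(\sqrt\nu\log(\nu NR))$ steps.
\end{enumerate}

For $x,y\in\overline\Omega$ and $K\ge1$, write $y\preceq_Kx$ if $\ell(y)\le K\ell(x)$ for every affine function $\ell$ that is nonnegative on $\Omega$. The constants multiply along a chain of such relations.

\begin{lemma}
\label{lem:order}
\begin{enumerate}
\item[(a)] Every $y\in\overline\Omega$ satisfies $y\preceq_Kx(\mu)$ with $K=4\nu+\gap(y)/\mu$.
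\item[(b)] If $x,y\in\Omega$ and $y\preceq_Kx$, then $p(y)\le K^\nu p(x)$, $\norm{y-x}_x\le3\nu K$, and $\norm v_x\le3\nu K\norm v_y$ for all $v$.
\item[(c)] For $0<\theta\le1$ and all $v$, $\norm v_{x(\theta\mu)}\le15\nu^2\theta^{-1}\norm v_{x(\mu)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $x\in\Omega$, $y\in\overline\Omega$, $r=\norm{y-x}_x$ and $u=(x+y)/2$. Since $u-x=y-u$, facts (S3) and (S2) give $r/2-1\le\nu-\nabla F(x)^T(u-x)$. Hence
\begin{equation}
\norm{y-x}_x\le3\nu-\nabla F(x)^T(y-x).
\label{eq:outer}
\end{equation}
For $x=x(\mu)$ this gives $r\le3\nu+\gap(y)/\mu$. If $r>0$, then $x-(y-x)/r\in\overline\Omega$ by (S1), so $y\preceq_{1+r}x$. This proves (a).

By \eqref{eq:outer}, $x\pm u\in\overline\Omega$ implies $\norm u_x\le3\nu$ for any vector $u$. If $y\preceq_Kx$, evaluating nonnegative affine functions shows that this applies to $u=(y-x)/K$, and to $u=v/K$ when $\norm v_y\le1$. Also $x=y+(1-1/K)(y'-y)$ for some $y'\in\overline\Omega$. By (S2), the derivative of $\alpha\mapsto F(y+\alpha(y'-y))$ is at most $\nu/(1-\alpha)$. Integration gives $F(x)\le F(y)+\nu\log K$, which completes (b).

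For (c), put $y=\theta x(\mu)+(1-\theta)x^*$. Then $x(\mu)\preceq_{1/\theta}y\preceq_{5\nu}x(\theta\mu)$ by (a), and (b) applies.
\end{proof}

The \emph{envelope} of a polynomial $q(t)=\sum_kq_kt^k$ of degree at most $D$ is $\hat q(t)=\max_k|q_k|t^k$ for $t>0$. For $q\ne0$, the function $s\mapsto\log\hat q(e^s)$ is convex and piecewise linear, with integer slopes and at most $D$ breakpoints. Moreover,
\begin{equation}
\frac{|q(t)|}{D+1}\le\hat q(t)\le e^{O(D)}\max_{[t/2,t]}|q|.
\label{eq:env}
\end{equation}
For the second inequality, scale to $t=1$ and expand $q$ in the Chebyshev polynomials of $[1/2,1]$, whose coefficients are at most $e^{O(D)}$.

If $\norm u_x=1$, convexity and (S2) give $0<p(x+su)\le e^{\sqrt\nu}p(x)$ for $|s|\le1/2$. So \eqref{eq:env} bounds $p$ even outside $\Omega$:
\begin{equation}
|p(x+v)|\le e^{O(\nu)}(1+\norm v_x)^\nu p(x)\qquad\forall x\in\Omega,\ v\in\R^N.
\label{eq:growth}
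\end{equation}

Finally, we need effective quantifier elimination.

\begin{theorem}[{Basu, Pollack and Roy \cite[Theorem 14.16]{BPR}}]
\label{thm:QE}
Let a subset of $\R^l$ be defined by a prenex formula in $s$ real polynomials of degree at most $D\ge2$. Suppose that the formula has a bounded number of quantifier blocks, and let $k$ be the product of their sizes. Then the set has a quantifier-free description by $(sD)^{O(kl)}$ polynomials of degree $D^{O(k)}$. If the given coefficients are integers of at most $B$ bits, the new ones are integers of at most $BD^{O(kl)}$ bits.
\end{theorem}

\section{Algorithm and termination test}
\label{sec:test}
Let $C_0\ge4$ be a sufficiently large absolute integer, and put $\theta_k=(C_0\nu^2)^{-2^k}$. Algorithm \ref{alg} tries to multiply $\mu$ by $\theta_k$ with one step along the tangent of the central path. It raises $k$ after a success and lowers it after a failure.

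\begin{algorithm}
\caption{Predictor-corrector method with target $\epsilon$}
\label{alg}
\begin{algorithmic}
\STATE Set $\mu\gets1/2$, $k\gets0$, and find $x$ with $\dec(x,\mu)\le\sqrt{\theta_0}$ by (S5) and (S4)
\WHILE{$\mu>\epsilon$}
\STATE Set $\theta\gets\theta_k$ and apply four Newton steps for $\Phi_\mu$ to $x$
\STATE $x^+\gets x-(1-\theta)H(x)^{-1}c/\mu$
\IF{$x^+\in\Omega$ and $\dec(x^+,\theta\mu)\le\theta$}
\STATE $x\gets x^+$, $\mu\gets\theta\mu$, $k\gets k+1$ \quad(success)
\ELSIF{$k>0$}
\STATE $k\gets k-1$
\ELSE
\STATE Reduce $\mu$ to $\theta_0\mu$ by short steps and recenter until $\dec(x,\mu)\le\sqrt{\theta_0}$
\ENDIF
\ENDWHILE
\end{algorithmic}
\end{algorithm}

Every iteration starts with $\dec(x,\mu)\le\sqrt{\theta_k}$. After the four Newton steps, (S4) gives $\dec(x,\mu)\le(2\sqrt\theta)^{16}\le\theta^4$. The iterates satisfy $\gap(x)\le2\nu\mu$. Iterations that lower $k$ are no more numerous than successes, and all others multiply $\mu$ by at most $\theta_0$. Thus the algorithm stops for every $c$. We count the computation and testing of $x^+$ as two Newton steps. Only rational operations and comparisons are needed.

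Now let $p$ have integer coefficients and let $c$ be rational. Let $\psi$ be an integer polynomial of degree at most $\nu$ whose sign at $x^*$ is wanted. Suppose that all integers in these data have at most $B$ bits. Let $E=\nu^{(2N)^{C'}}$ for a sufficiently large absolute constant $C'$, and round $B$ and $E$ up to powers of two. Compute
\[
\rho_*=2^{-BE},\qquad\epsilon_*=2^{-BE^2}
\]
by repeated squaring.

\medskip
\textbf{\textit{Termination test}:} Run Algorithm \ref{alg} with target $\epsilon_*$, and recenter until $\dec(x,\mu)\le\epsilon_*/(2R)$. Report `zero' if $|\psi(x)|<\rho_*$. Otherwise report the sign of $\psi(x)$.

\begin{theorem}
\label{thm:test}
For every rational $c$, the test reports the sign of $\psi(x^*)$ correctly.
\end{theorem}

\begin{proof}
The point $x(\mu)$ is the unique solution in $\Omega$ of $p(x)c=\mu\nabla p(x)$. Together with \eqref{eq:Omega} and the definition of a limit, this describes the set $\{\psi(x^*)\}\subset\R$ by a formula with a bounded number of blocks of size $O(N)$. By Theorem \ref{thm:QE}, $\psi(x^*)$ is a root of a nonzero integer polynomial whose coefficients have at most $BE_0$ bits, where $E_0=\nu^{(2N)^{O(1)}}$. Nonzero roots of such a polynomial have modulus at least $2^{-BE_0-1}$. So either $\psi(x^*)=0$ or $|\psi(x^*)|>2\rho_*$.

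Next consider the set of $m>0$ such that
\[
0<\mu\le m\ \text{ and }\ \norm{y-x(\mu)}\le m\quad\Longrightarrow\quad|\psi(y)-\psi(x^*)|<\rho_*.
\]
It is a nonempty interval with left endpoint $0$. Its formula is of the same kind, with coefficients of $O(BE)$ bits. Hence its right endpoint is at least $2^{-O(BEE_0)}$, which exceeds $\epsilon_*$ when $C'$ is large. By (S1) we have $\norm v\le R\norm v_{x(\mu)}$, so the final iterate satisfies $\norm{x-x(\mu)}\le\epsilon_*$. Therefore $|\psi(x)-\psi(x^*)|<\rho_*$, and the report is correct.
\end{proof}

Randomness will thus affect only the running time. The quantity $\log\log(1/\epsilon_*)$ is polynomial in $N$, $\log\nu$ and $\log B$.

\section{Random objectives}
\label{sec:random}
Let $z(t)=(1-t)x^*$, so that $z$ runs from the optimizer to the origin. Call $c$ \emph{$K$-radial} if
\[
x(t)\preceq_Kz(t)\quad\text{and}\quad z(t)\preceq_Kx(t)\qquad\forall t\in(0,1/2].
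\]
Call a random vector $c\in[-1,1]^N$ \emph{$(\gamma,\beta)$-spread}, where $0<\gamma\le1$, if its coordinates are independent and each lies in any given closed interval of length $2\gamma$ with probability at most $\beta$. This definition covers both densities and fine grids.

\begin{theorem}
\label{thm:radial}
There is an absolute constant $C$ such that, with probability at least $1-\beta\nu^{CN^3}$, a $(\gamma,\beta)$-spread objective is $K$-radial with
\[
\log K=O\big(N^2\log\nu+\log(R/\gamma)\big).
\]
\end{theorem}

To prove the theorem, we study the loss incurred by using $x^*$ for another objective $b$:
\[
D(b)=b^Tx^*-h(b),\qquad\text{where }h(b)=\min_{x\in\overline\Omega}b^Tx.
\]
The function $D$ is convex and nonnegative, and $D(c)=0$. Its growth away from $c$ may be arbitrarily slow and may differ greatly between directions. We do not estimate this growth. We show only that it is comparable in opposite directions, using two lemmas whose bounds depend on degrees but not on coefficients.

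\subsection{Two lemmas on complex functions}

\begin{lemma}
\label{lem:zerofree}
Let $P\ne0$ be a polynomial on $\R^N$ of degree at most $d$, where $d\ge1$, and let $c$ be $(\gamma,\beta)$-spread. With probability at least $1-N(d+1)^{N+1}\beta$, the polynomial $P$ has no zero $b\in\mathbb C^N$ with $\norm{b-c}_1\le\gamma/(2d)$.
\end{lemma}

\begin{proof}
Fix a partial derivative $Q=\partial^\alpha P$ and an index $i$, and condition on the coordinates other than $c_i$. The inequality
\[
|\partial_iQ(c)|\le(d/\gamma)|Q(c)|
\]
is trivial if the resulting univariate polynomial is zero. Otherwise it holds whenever $c_i$ is farther than $\gamma$ from all complex roots. So it fails with probability at most $d\beta$.

By a union bound, it holds for all $\alpha$ and $i$ with the stated probability. Then $|\partial^\alpha P(c)|\le(d/\gamma)^{|\alpha|}|P(c)|$ for all $\alpha$. In particular $P(c)\ne0$. Taylor's formula gives $|P(b)-P(c)|\le(e^{1/2}-1)|P(c)|<|P(c)|$ on the stated set.
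\end{proof}

The next lemma is an inequality of Bernstein--Remez type; compare Roytwarf and Yomdin \cite{RY}. We prove it to make the dependence on $\Delta$ explicit.

\begin{lemma}
\label{lem:valent}
Let $f$ be holomorphic in the unit disk and take each value at no more than $\Delta$ points. There is an absolute constant $C_2\ge8$ such that
\[
|f(-\kappa_0)|\le3\max_{[0,1/2]}|f|,\qquad\text{where }\kappa_0=1/(C_2\Delta^4).
\]
\end{lemma}

\begin{proof}
Normalize the maximum to be $1$. Put $\eta=1/(8\Delta+8)$. Since $f$ has at most $\Delta$ zeros, some circle $|t|=r$ with $r\in[1/4,1/2]$ is at distance at least $\eta$ from all of them.

For $t$ on this circle, $\log f$ has a holomorphic branch on the open disk of radius $\eta$ about $t$. By Bloch's theorem \cite[Chapter XII]{Conway}, its image contains a disk of radius at least a constant times $\eta|f'(t)/f(t)|$. A disk of radius greater than $\pi\Delta$ contains $\Delta+1$ points that differ by multiples of $2\pi i$, and $f$ would take the same value at their preimages. Hence $|f'/f|=O(\Delta^2)$ on the circle. Integrating from $t=r$ along the shorter arc gives
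\[
\log|f(re^{i\varphi})|\le A\sin(\varphi/2)\quad(0\le\varphi\le2\pi),\qquad A=O(\Delta^2).
\]

On the disk $|t|<r$ slit along $[0,r]$, the function $A\sqrt{|t|/r}\,\sin(\frac12\arg t)$ is harmonic, where $0<\arg t<2\pi$. It dominates the subharmonic function $\log|f|$ on the circle and on the slit, and hence everywhere. At $t=-\kappa_0$ it is at most $2A\sqrt{\kappa_0}$, which is at most $1$ for large $C_2$.
\end{proof}

\subsection{Comparing opposite directions}

\begin{lemma}
\label{lem:balance}
Let $c$ be $(\gamma,\beta)$-spread. There is a number $\kappa$ with $\gamma\nu^{-O(N^2)}\le\kappa\le1$ such that, with probability at least $1-\beta\nu^{CN^3}$,
\begin{equation}
D(c-\kappa v)\le3D(c+v)\qquad\forall v\in\R^N,\ \norm v_1\le2N.
\label{eq:balance}
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:Omega}, the set $\{(b,u):u>h(b)\}$ is defined by
\[
\exists x\ \forall t\quad b^Tx<u\ \text{ and }\ \big(0\le t\le1\Rightarrow p(tx)>0\big).
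\]
Eliminate the quantifiers by Theorem \ref{thm:QE}. The graph of $h$ is the boundary of this set, so at each of its points some nonzero polynomial of the new description vanishes. Let $Q(b,u)$ be the squarefree part of the product of these polynomials. Then $Q(b,h(b))=0$ for all real $b$, and $Q$ has degree at most $\Delta=\nu^{O(N^2)}$.

The polynomial $Q$ must involve $u$. Thus the resultant $P(b)$ of $Q$ and $\partial_uQ$ with respect to $u$ is a nonzero polynomial of degree at most $2\Delta^2$. It does not depend on $c$. By Lemma \ref{lem:zerofree}, with the stated probability $P$ has no zero in
\[
U=\{b\in\mathbb C^N:\ \norm{b-c}_1<\gamma/(4\Delta^2)\}.
\]
Assume this event. For $b\in U$, the polynomial $Q(b,\cdot)$ has constant degree and simple roots. Since $U$ is convex, the roots are holomorphic functions on $U$ with disjoint graphs. The continuous function $h$ coincides with one of them on $U\cap\R^N$. This extends $h$, and hence $D$, holomorphically to $U$.

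Fix $v$ with $\norm v_1\le2N$, put $\rho=\gamma/(8N\Delta^2)$, and define $f(t)=D(c+t\rho v)$ for complex $|t|<1$. Every solution of $f(t)=y$ is a root of
\[
t\longmapsto Q\big(c+t\rho v,\ (c+t\rho v)^Tx^*-y\big),
\]
a polynomial of degree at most $\Delta$. Suppose that this polynomial vanishes identically and that $f$ attains the value $y$. Then the second argument is a continuous root of $Q$ along the line that meets the root $h$. So it equals $h$ throughout, and $f$ is constant.

Therefore either $f\equiv f(0)=0$ or Lemma \ref{lem:valent} applies. In both cases $f(-\kappa_0)\le3\max_{[0,1/2]}f$. The function $s\mapsto D(c+sv)$ is convex and minimal at $0$, so the maximum is at most $D(c+v)$. Take $\kappa=\kappa_0\rho$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:radial}}
\begin{proof}
Let $0<t\le1/2$. Since $\gap(z(t))\le tR\sqrt N$, Lemma \ref{lem:order}(a) gives $z(t)\preceq_Kx(t)$ whenever $K\ge4\nu+R\sqrt N$.

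For the other relation, assume \eqref{eq:balance}. Every affine function that is nonnegative on $\Omega$ is a nonnegative combination of $1$ and a function $\ell(x)=b^Tx-h(b)$ with $\norm b=1$. It suffices to consider such an $\ell$. Because $B(0,1)\subseteq\overline\Omega$, we have $\ell(0)\ge1$, and so
\[
\ell(z(t))=(1-t)D(b)+t\ell(0)\ge D(b)/2+t.
\]
Put $v=b-c$, so that $\norm v_1\le2N$. For every $y\in\overline\Omega$,
\[
3D(b)\ge D(c-\kappa v)\ge(c-\kappa v)^T(x^*-y)=\kappa v^T(y-x^*)-\gap(y).
\]
Consequently
\[
\ell(y)=D(b)+\gap(y)+v^T(y-x^*)\le\frac{4D(b)+2\gap(y)}\kappa.
\]
For $y=x(t)$ the gap is at most $\nu t$, so $\ell(x(t))\le(4\nu/\kappa)\,\ell(z(t))$. Take $K=4\nu/\kappa+R\sqrt N$.
\end{proof}

\section{Properties of the central path}
\label{sec:path}
Theorem \ref{thm:radial} locates the central path only up to an exponentially large factor. In this section we use the fact that $p$ is a polynomial to turn this rough information into an accurate affine approximation. Assume that $c$ is $K$-radial, and put
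\[
L=\nu(N\nu+\log K).
\]

\begin{theorem}
\label{thm:straight}
There are an absolute constant $C_1$ and a set $S$ of at most $3N\nu$ positive numbers with the following property. Suppose that $w\ge C_1L$ and that $I=[\mu e^{-w},\mu e^w]\subset(0,1/2]$ has no point of $S$ in its interior. Then some affine map $a:\R\to\R^N$ satisfies
\[
\norm{a(t)-x(t)}_{x(t)}\le e^{-w/10}\qquad\forall t\in J:=[\mu e^{-w/4},\mu].
\]
\end{theorem}

Abbreviate $\norm v_t=\norm v_{z(t)}$, and define
\[
g(t)=p(z(t)),\qquad M(t)=g(t)^2H(z(t)).
\]
These are a polynomial of degree at most $\nu$ and a matrix polynomial of degree at most $2\nu$. Let $S$ consist of the values of $t$ at which the envelope of $g$ or of $\det M$ has a breakpoint. Then $|S|\le\nu+2N\nu$. Fix $I$ as in the theorem.

\subsection{Three rates of contraction}
As $t$ decreases through $I$, the unit ball of $\norm\cdot_t$ contracts at the rates $1$, $\sqrt t$ and $t$ along three fixed subspaces.

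\begin{lemma}
\label{lem:split}
There are an integer $m\in[0,\nu]$ and a decomposition $\R^N=V_0\oplus V_1\oplus V_2$ with the following property. If $t,t\tau^2\in I$ and $v=v_0+v_1+v_2$ with $v_k\in V_k$, then
\[
g(t\tau^2)\le e^{O(\nu)}\tau^{2m}g(t),\qquad\norm{\tau^kv_k}_{t\tau^2}\le e^{O(N\nu)}\norm v_t\quad(k=0,1,2).
\]
\end{lemma}

\begin{proof}
For $s\le t\le1/2$ we have $z(s)\preceq_2z(t)\preceq_{t/s}z(s)$. Lemma \ref{lem:order}(b) gives
\begin{equation}
\norm v_t\le6\nu\norm v_s,\qquad\norm v_s\le3\nu(t/s)\norm v_t.
\label{eq:mono}
\end{equation}
It also shows that $g$ and each polynomial $v^TMv$ vary by at most a factor $e^{O(\nu)}$ on $[t/2,t]$, and hence that $\det M$ varies by at most $e^{O(N\nu)}$. By \eqref{eq:env}, each of these polynomials equals its envelope on $(0,1/2]$ up to a factor of the same order. On $I$ the envelopes of $g$ and $\det M$ are monomials. This proves the first claim. It also shows that $\log\det H(z(e^s))$ is within $O(N\nu)$ of an affine function of $s\in\log I$.

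Choose a basis $u_1,\ldots,u_N$ that is orthogonal for the inner products at both endpoints of $I$. Put $q_i=u_i^TMu_i$ and
\[
f_i(s)=\log\hat q_i(e^s)-2\log\hat g(e^s)=\log\norm{u_i}_{e^s}^2+O(\nu).
\]
On $\log I$, each $f_i$ is convex and piecewise linear with integer slopes. Let $\bar f_i\ge f_i$ be its chord over $\log I$.

Let $\Gamma(t)$ be the Gram matrix of the basis for $\norm\cdot_t$. It is diagonal at both endpoints, and $\log\det\Gamma(e^s)$ is within $O(N\nu)$ of an affine function. Hence $\log\det\Gamma(e^s)=\sum_i\bar f_i(s)+O(N\nu)$ throughout. Hadamard's inequality gives $\log\det\Gamma(e^s)\le\sum_if_i(s)+O(N\nu)$. Together these imply
\begin{equation}
0\le\bar f_i-f_i\le O(N\nu),\qquad\det\Gamma(t)\ge e^{-O(N\nu)}\prod_i\norm{u_i}_t^2.
\label{eq:hadamard}
\end{equation}

Take a supporting line $\alpha_i-k_is$ of $f_i$ at the midpoint of $\log I$, with $k_i$ an integer. The excess of $f_i$ over this line is convex and nonnegative. Its two endpoint values sum to twice the value of $\bar f_i-f_i$ at the midpoint, so it is $O(N\nu)$ everywhere.

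Scale $\Gamma(t)$ to have unit diagonal. The result has trace $N$, so any $N-1$ of its eigenvalues have product at most $e$. By \eqref{eq:hadamard}, all its eigenvalues lie between $e^{-O(N\nu)}$ and $N$. Therefore
\[
\Big\|\sum_i\xi_iu_i\Big\|_t^2=e^{O(N\nu)}\sum_i\xi_i^2e^{\alpha_i}t^{-k_i}\qquad\forall t\in I,\ \xi\in\R^N.
\]
Apply \eqref{eq:mono} to $u_i$ at the endpoints of $I$. Since $w\ge C_1N\nu$ with $C_1$ large, this forces $k_i\in\{0,1,2\}$. The subspaces $V_k=\operatorname{span}\{u_i:k_i=k\}$ have the required property.
\end{proof}

\subsection{Proof of Theorem \ref{thm:straight}}
We move a central point along a parabola adapted to the three rates. Both arms of the parabola remain nearly central, and their average is a line.

\begin{proof}
Fix $t\in J$ and decompose $v=x(t)-z(t)$ as $v_0+v_1+v_2$. By Lemma \ref{lem:order}(b), $\norm v_t\le3\nu K$. For $\xi\in[0,1]$ define
\[
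y_\xi(\tau)=z(t\tau^2)+\xi(v_0+\tau v_1+\tau^2v_2),\qquad P_\xi(\tau)=p(y_\xi(\tau))/g(t).
\]
The polynomial $P_\xi$ has degree at most $2\nu$. Put $T=e^{3w/8}$. For $\tau\in[1/T,T]$ we have $t\tau^2\in I$, so \eqref{eq:growth} and Lemma \ref{lem:split} give $|P_\xi(\tau)|\le e^{O(L)}\tau^{2m}$. Apply \eqref{eq:env} on $[T/2,T]$ and on $[1/T,2/T]$. It follows that the coefficient of $\tau^j$ in $P_\xi$ has modulus at most $e^{O(L)}T^{-|j-2m|}$.

The point $y_\xi(1)$ lies between $z(t)$ and $x(t)$. So convexity of $F$ and Lemma \ref{lem:order}(b) give $P_\xi(1)\ge K^{-\nu}$. Let $\eta=e^{C_3L-w/4}$, where $C_3$ is a sufficiently large absolute constant. We choose $C_1$ after $C_3$, so that $\eta$ is small. For $\tau$ of either sign with $e^{-w/8}\le|\tau|\le e^{w/8}$, the coefficient bounds yield
\begin{equation}
\left|\frac{P_\xi(\tau)}{\tau^{2m}P_\xi(1)}-1\right|\le\eta.
\label{eq:const}
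\end{equation}
In particular, $p$ does not vanish on the segment from $y_0(\tau)\in\Omega$ to $y_1(\tau)$. Hence $y_1(\tau)\in\Omega$, also for negative $\tau$.

We next estimate the objective. For $s\in I$ we have $c=-s\nabla F(x(s))$, so (S2) and Lemma \ref{lem:order}(b) give $|c^Tu|\le3\nu^{3/2}Ks\norm u_s$ for all $u$. Take $s=t/T^2$ and $u=T^{-k}v_k$. By Lemma \ref{lem:split}, for $k=0,1$ and $\tau$ as above,
\begin{equation}
\frac{|c^T\tau^kv_k|}{t\tau^2}\le e^{O(L)}(T|\tau|)^{k-2}\le\eta.
\label{eq:obj}
\end{equation}

Put $G_s(y)=\Phi_s(y)-\Phi_s(z(s))$. Combine \eqref{eq:obj} with \eqref{eq:const} for $\xi=0$ and $\xi=1$ to get
\[
G_{t\tau^2}(y_1(\tau))=c^Tv_2/t-\log P_1(1)+O(\eta)=G_t(x(t))+O(\eta).
\]
The second equality is the first one at $\tau=1$. Every $t'\in J$ equals $t\tau^2$ for an admissible $\tau$, so $\min G_{t'}\le\min G_t+O(\eta)$. Since $t,t'\in J$ are arbitrary, the reverse inequality holds as well. Thus both $y_1(\tau)$ and $y_1(-\tau)$ minimize $\Phi_{t'}$ to within $O(\eta)$.

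Now take $t=\mu$. By convexity, the midpoint
\[
a(t')=\tfrac12\big(y_1(\tau)+y_1(-\tau)\big)=z(t')+v_0+(t'/\mu)v_2
\]
also minimizes $\Phi_{t'}$ to within $O(\eta)$, and it is affine in $t'$. By (S3), $\norm{a(t')-x(t')}_{x(t')}=O(\sqrt\eta)$. This is at most $e^{-w/10}$ when $C_1$ is large.
\end{proof}

\section{Complexity guarantee}
\label{sec:guarantee}
We can now state the main theorem.

\begin{theorem}
\label{thm:main}
Let the objective of \eqref{eq:P} be $(\gamma,\beta)$-spread. With probability at least $1-\beta\nu^{CN^3}$, for all $\epsilon\in(0,1/4)$ simultaneously, Algorithm \ref{alg} stops after
\[
O\left(N\nu^{5/2}\Big(N\nu+N^2\log\nu+\log\frac R\gamma\Big)+N\nu\log\log\frac1\epsilon\right)
\]
Newton steps. Its output satisfies $\gap(x)\le2\nu\epsilon$.
\end{theorem}

For densities bounded by $\phi$, take $\beta=2\gamma\phi$ and $\gamma=\delta/(2\phi\nu^{CN^3})$ to obtain \eqref{eq:bound}. That bound is linear in $\log(1/\delta)$, so with $\delta=1/2$ it also bounds the expected number of steps. The choice $R=3\nu$ mentioned in Section \ref{sec:intro} follows from (S1) and \eqref{eq:outer}.

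\subsection{Success of the predictor}

\begin{lemma}
\label{lem:predict}
Let $c$, $\mu$ and $w$ be as in Theorem \ref{thm:straight}. An iteration that starts at $\mu$ with $\log(1/\theta)\le w/80$ is a success.
\end{lemma}

\begin{proof}
Put $\bar x=x(\mu)$ and $\bar d=H(\bar x)^{-1}c/\mu$, so that $\norm{\bar d}_{\bar x}\le\sqrt\nu$. Put $\xi=e^{-w/20}\le\theta^4$ and $t=(1-\xi)\mu$. Both $t$ and $\theta\mu$ lie in $J$, where the affine map $a$ has error at most $\xi^2$.

By (S1), the gradient of $\Phi_t$ at $\bar x-\xi\bar d$ equals
\[
\Big(\frac1{1-\xi}-1-\xi\Big)\frac c\mu
\]
up to an error of dual norm $O(\nu\xi^2)$. So (S4) gives $\norm{x(t)-\bar x+\xi\bar d}_{\bar x}=O(\nu\xi^2)$, and the norms at $\bar x$ and $x(t)$ agree within a factor $2$. Let $a'$ be the slope of $a$. Comparing with $a(t)-a(\mu)=-\xi\mu a'$, we obtain
\[
\norm{\mu a'-\bar d}_{\bar x}=O(\nu\xi)=O(\nu\theta^4).
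\]

The corrected iterate satisfies $\norm{x-\bar x}_{\bar x}\le2\theta^4$. Hence $\norm{H(x)^{-1}c/\mu-\bar d}_{\bar x}=O(\sqrt\nu\theta^4)$ by (S1). Since $a(\theta\mu)=a(\mu)-(1-\theta)\mu a'$, it follows that $\norm{x^+-a(\theta\mu)}_{\bar x}=O(\nu\theta^4)$. Lemma \ref{lem:order}(c) now gives
\[
\norm{x^+-x(\theta\mu)}_{x(\theta\mu)}\le O(\nu^3\theta^3)+\xi^2\le\theta/2,
\]
because $\theta\le1/(C_0\nu^2)$. By (S1) and (S4), $x^+$ is accepted.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
\begin{proof}
By Theorem \ref{thm:radial}, we may assume that $c$ is $K$-radial with the stated $K$. Use the logarithmic variables $s=\log(1/\mu)$, $l=\log(1/\theta_k)$ and $l_0=\log(1/\theta_0)$. Let $w(s)$ be the distance from $s$ to
\[
\Sigma=\{\log(1/t):\ t\in S\cup\{1/2,\epsilon\}\}.
\]
Put $W=C_1L+80l_0=O(L)$ and $\omega(s)=\max\{w(s)-W,0\}/80$. By Lemma \ref{lem:predict}, an iteration succeeds whenever $l\le\omega(s)$.

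We claim that every iteration starts with $l\ge\omega(s)/2$. Initially $\omega=0$. A success doubles $l$ and increases $\omega$ by at most $l/80$. A failure implies $l>\omega(s)$. It either halves $l$ and keeps $s$, or keeps $l=l_0$ and increases $\omega$ by at most $l_0/80$. In each case the claim is preserved.

Call an iteration advancing if it changes $\mu$. Such an iteration increases $s$ by $l\ge l_0$. Therefore $O(|\Sigma|W/l_0)$ advancing iterations start with $w(s)\le2W$. Each costs $O(\sqrt\nu\,l_0)$ Newton steps.

If $w(s)>2W$, then $\omega(s)>l_0$. So the short-step branch is not taken, and the iteration costs $O(1)$ steps. If it advances, it increases $s$ by at least $\omega(s)/2\ge w(s)/320$. In the first half of an interval between consecutive points of $\Sigma$, the distance from the left endpoint therefore grows geometrically. In the second half, the distance to the right endpoint shrinks geometrically. Each of these intervals thus accounts for $O(\log\log(1/\epsilon))$ such iterations.

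The iterations that do not advance cost $O(1)$ each and are no more numerous than the successes. Since $|\Sigma|=O(N\nu)$, the total, including initialization, is
\[
O\big(\sqrt\nu\log(\nu NR)+N\nu^{3/2}L+N\nu\log\log(1/\epsilon)\big).
\]
Substituting $L=\nu(N\nu+\log K)$ completes the proof.
\end{proof}

\subsection{Exact ranks and exact clusters}
To keep the data rational, we perturb on a grid. Let $\bar c\in[-1/2,1/2]^N$ and $\sigma\in(0,1/2]$ be rational, let $0<\delta<1$, and put $b=\lceil\log_2(\nu^{CN^3}/\delta)\rceil$. Draw
\begin{equation}
c=\bar c+\sigma2^{-b}\zeta,\qquad\zeta\text{ uniform in }\{0,\ldots,2^b-1\}^N.
\label{eq:grid}
\end{equation}
This vector is $(\sigma2^{-b}/3,\,2^{-b})$-spread.

\begin{corollary}
\label{cor:sdp}
Let the feasible region in \eqref{eq:P} be given by $A(x)=A_0+\sum_ix_iA_i\succeq0$, with symmetric integer matrices of order $\nu$ and $A_0\succ0$. Draw $c$ by \eqref{eq:grid}. The termination test determines the rank of $A(x^*)$ and the sign of any given rational affine function at $x^*$. Its answers are always correct. With probability at least $1-\delta$, the number of arithmetic operations and comparisons is polynomial in $N$, $\nu$, $\log(R/(\sigma\delta))$ and the logarithm of the input bit length.
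\end{corollary}

\begin{proof}
Take $p=\det A$, whose coefficients have polynomial bit length. Newton steps and membership tests take polynomially many operations. The rank of the positive semidefinite matrix $A(x^*)$ is determined by which coefficients of its characteristic polynomial vanish. These coefficients are integer polynomials in $x$ of degree at most $\nu$, and they can be evaluated in polynomially many operations. Apply Theorem \ref{thm:test} to them and to the affine function, with denominators cleared. Theorem \ref{thm:main} with $\epsilon=\epsilon_*$ bounds the number of steps, and the final recentering takes $O(\log\log(R/\epsilon_*))$ more.
\end{proof}

In particular, the test decides exactly whether the optimal value exceeds a given rational number.

\begin{corollary}
\label{cor:son}
Let the graph in \eqref{eq:son} be arbitrary. Draw the objective coefficients of \eqref{eq:socp} by \eqref{eq:grid}, from a box on which $r_i>0$, $w_{ij}>0$ and $\norm{a_i}\le1$. The termination test returns the exact clusters of the resulting instance. With probability at least $1-\delta$, it uses a number of operations polynomial in $n$, $d$, $\log(1/(\sigma\delta))$ and the logarithm of the input bit length.
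\end{corollary}

\begin{proof}
Projecting every $x_i$ onto the unit ball does not increase \eqref{eq:son}. So the unique optimizer of \eqref{eq:socp} has $s_i\le1/2$ and $t_{ij}\le2$, and we may add the constraints $s_i\le4$ and $t_{ij}\le6$. Move the origin to $x_i=0$, $s_i=2$, $t_{ij}=3$. The result has the form \eqref{eq:P} with $N=n(d+1)+|\mathcal E|$, $R=3\sqrt N$ and $\nu=3(n+|\mathcal E|)$. In the original coordinates, its polynomial is
\[
p=\prod_i\big(2s_i-\norm{x_i}^2\big)(4-s_i)\prod_{ij\in\mathcal E}\big(t_{ij}^2-\norm{x_i-x_j}^2\big)(6-t_{ij}).
\]
Apply Theorems \ref{thm:test} and \ref{thm:main} with $\psi=\norm{x_i-x_j}^2$ for every pair $i,j$.
\end{proof}

\section{Discussion}
We have shown that a random objective suffices for a doubly logarithmic iteration bound, whatever the degeneracy of the constraints. For rational data, this gives exact certification in polynomially many arithmetic operations. Strict complementarity margins may remain extremely small under the perturbation. The proof avoids them by comparing the value function in opposite directions.

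The results have three limitations. Operations are counted at unit cost, and the numbers in the termination test have exponentially many digits, so we claim no polynomial bound on a Turing machine. An interior point is given, so the feasibility problem is not addressed. All objective coefficients are perturbed, so Corollary \ref{cor:son} allows general weights but does not cover the setting of \cite{JV}, in which only $\lambda$ varies.

Three questions remain. (1) Can the first term of \eqref{eq:bound} be brought close to the classical $\sqrt\nu$? (2) Can the perturbation be chosen deterministically? (3) Does a similar bound hold for the exponential cone, where the value function is no longer algebraic?

\begin{thebibliography}{99}
\bibitem{ABGJ} X. Allamigeon, P. Benchimol, S. Gaubert, and M. Joswig. Log-barrier interior point methods are not strongly polynomial. \emph{SIAM J. Appl. Algebra Geom.}, 2, 2018.
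\bibitem{ADLNV} X. Allamigeon, D. Dadush, G. Loho, B. Natura, and L. A. V\'egh. Interior point methods are not worse than simplex. arXiv:2206.08810, 2022.
\bibitem{ABKM} E. Allender, P. B\"urgisser, J. Kjeldgaard-Pedersen, and P. B. Miltersen. On the complexity of numerical analysis. \emph{SIAM J. Comput.}, 38, 2009.
\bibitem{AB} D. Amelunxen and P. B\"urgisser. Probabilistic analysis of the Grassmann condition number. \emph{Found. Comput. Math.}, 15, 2015.
\bibitem{BPR} S. Basu, R. Pollack, and M.-F. Roy. \emph{Algorithms in Real Algebraic Geometry}. Springer, second edition, 2006.
\bibitem{BV} R. Beier and B. V\"ocking. Typical properties of winners and losers in discrete optimization. \emph{SIAM J. Comput.}, 35, 2006.
\bibitem{BDL} J. Bolte, A. Daniilidis, and A. S. Lewis. Generic optimality conditions for semialgebraic convex programs. \emph{Math. Oper. Res.}, 36, 2011.
\bibitem{Conway} J. B. Conway. \emph{Functions of One Complex Variable I}. Springer, second edition, 1978.
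\bibitem{DST} J. Dunagan, D. A. Spielman, and S.-H. Teng. Smoothed analysis of condition numbers and complexity implications for linear programming. \emph{Math. Program.}, 126, 2011.
\bibitem{guler} O. G\"uler. Hyperbolic polynomials and interior point methods for convex programming. \emph{Math. Oper. Res.}, 22, 1997.
\bibitem{HNS} D. Henrion, S. Naldi, and M. Safey El Din. Exact algorithms for semidefinite programs with degenerate feasible set. \emph{J. Symbolic Comput.}, 104, 2021.
\bibitem{hocking} T. Hocking, A. Joulin, F. Bach, and J.-P. Vert. Clusterpath: an algorithm for clustering using convex fusion penalties. In \emph{ICML}, 2011.
\bibitem{JV} T. Jiang and S. Vavasis. Certifying clusters from sum-of-norms clustering. arXiv:2006.11355, 2020.
\bibitem{Luo} Z.-Q. Luo, J. F. Sturm, and S. Zhang. Superlinear convergence of a symmetric primal-dual path following algorithm for semidefinite programming. \emph{SIAM J. Optim.}, 8, 1998.
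\bibitem{MST} A. Mohammad-Nezhad, P. Sampourmahani, and T. Terlaky. Ramification of weighted central paths and super-linear interior-point methods for semi-definite optimization. arXiv:2611.07080, 2026.
\bibitem{MT} R. D. C. Monteiro and T. Tsuchiya. A new iteration-complexity bound for the MTY predictor-corrector algorithm. \emph{SIAM J. Optim.}, 15, 2005.
\bibitem{Nesterov} Yu. Nesterov. \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.
\bibitem{NT} Yu. Nesterov and L. Tun\c{c}el. Local superlinear convergence of polynomial-time interior-point methods for hyperbolic cone optimization problems. arXiv:1412.1857, 2014.
\bibitem{PK} L. Porkolab and L. Khachiyan. On the complexity of semidefinite programs. \emph{J. Global Optim.}, 10, 1997.
\bibitem{Renegar} J. Renegar. \emph{A Mathematical View of Interior-Point Methods in Convex Optimization}. SIAM, 2001.
\bibitem{RY} N. Roytwarf and Y. Yomdin. Bernstein classes. \emph{Ann. Inst. Fourier}, 47, 1997.
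\bibitem{ST} D. A. Spielman and S.-H. Teng. Smoothed analysis of termination of linear programming algorithms. \emph{Math. Program.}, 97, 2003.
\bibitem{VY} S. A. Vavasis and Y. Ye. A primal-dual interior point method whose running time depends only on the constraint matrix. \emph{Math. Program.}, 74, 1996.
\bibitem{Ye} Y. Ye. On the finite convergence of interior-point algorithms for linear programming. \emph{Math. Program.}, 57, 1992.
\end{thebibliography}

\end{document}
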